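# The Degrees of Freedom for Verifying Any Property of the Majority Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tests of an arbitrary hypothesis about the directions of pairwise comparison probabilities, that is, a null hypothesis that is a union of orthants. We show that the required multiplicity correction is governed by one integer $r$: the largest dimension of a face of the cube of sign patterns that contains exactly one null pattern. With $n$ comparisons per pair, all independent, every monotone test attains its size at a point lying in only one null orthant. This gives the exact size of the likelihood-ratio test for critical values below $2n\log2$ and, for fixed $r$, a chi-bar-square limit with $\mathrm{Bin}(r,1/2)$ weights. When $n$ i.i.d. respondents answer all pairs with arbitrary dependence, a two-sided Bonferroni correction for $r$ tests is asymptotically valid for fixed $r$, however many pairs there are. The resulting factor $2r$ cannot be lowered in general. For verifying the existence of a Condorcet winner or of a top-$k$ set among $m\ge3$ items, $r=2$.

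## 1 Introduction

Pairwise comparison data arise in psychology, elections, sports and the evaluation of learning systems. Many assumptions used to analyze them concern only the *majority relation*, which records for each pair the item that wins with probability above $1/2$. Weak stochastic transitivity (WST) requires this relation to be transitive. Other analyses require only a Condorcet winner, that is, an item that beats all the others (see, for example, Saad et al., 2026), or a set of $k$ items that beat all the rest.

Affirmative evidence for such a property requires a test whose null hypothesis is that the property fails. Haddenhorst et al. (2021a,b) gave sequential tests for WST and for a Condorcet winner when no probability equals $1/2$. Toyoda (2026) analyzed the likelihood-ratio test for verifying WST without this restriction. Its limiting size is $\frac12\mathbb P(\chi_1^2>c)+\frac14\mathbb P(\chi_2^2>c)$, whatever the number $m\ge3$ of items.

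We ask what the two degrees of freedom in this formula count, and what replaces them for other properties. Toyoda's argument uses the fact that a failure of WST is visible on three pairs. The absence of a Condorcet winner is not visible on fewer than $m$ pairs, so one might expect its critical value to grow with $m$. We show that the critical value is the same as for WST.

In related work, least favorable configurations are known for particular unions of orthants. These include one orthant (Perlman, 1969), its complement (Sasabuchi, 1980), and two opposite orthants (Gail and Simon, 1985; Piantadosi and Gail, 1993). Miller et al. (2024) and Kim (2026) treat two opposite orthants with correlated estimators in fixed dimension. Iverson and Falmagne (1985) take WST as the null hypothesis. For a general union, valid tests follow by testing each orthant separately (Berger, 1982; Heller and Solari, 2023), but this does not determine their size. To our knowledge, no size formula for general unions has been given.

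Our results are stated in terms of a combinatorial quantity $r$, which we call the isolation number. For independent comparisons, Theorem 1 locates a least favorable configuration for every monotone test, and Theorem 2 shows that the likelihood-ratio test has $r$ degrees of freedom. Theorem 3 allows arbitrary dependence among the answers of each of $n$ i.i.d. respondents, and shows that $r$ replaces the number of pairs in the Hoeffding and Bonferroni bounds. Theorem 4 computes $r$ for standard properties.

Section 2 sets up the problem, Section 3 presents the general theory, and Section 4 applies it. Section 5 lists open questions. The proofs are in the appendices.

## 2 Problem Statement

### 2.1 Model

Let $E$ be a set of $N$ pairs $(i,j)$ with $1\le i<j\le m$. Outside Section 4, $E$ may be any finite index set. We observe vectors $X_t=(X_{t,e})_{e\in E}$, $t=1,\dots,n$, with mean $p\in\Theta=[0,1]^E$. Here $p_{ij}$ is the probability that $i$ beats $j$. Write $\hat p=n^{-1}\sum_tX_t$. We consider two sampling schemes, the first being a special case of the second.

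**Condition 1.** The variables $X_{t,e}\sim\mathrm{Ber}(p_e)$ are mutually independent.

**Condition 2.** The vectors $X_1,\dots,X_n$ are i.i.d. with values in $[0,1]^E$.

Condition 2 covers a poll in which each voter ranks all candidates, and a benchmark in which all systems are judged on the same prompts.

For a sign pattern $x\in\{-1,1\}^E$, define the orthant
$$C_x=\{p\in\Theta:x_e(p_e-1/2)\ge0\text{ for all }e\}.$$
Throughout, $A$ is a nonempty proper subset of $\{-1,1\}^E$, and we test
$$H_0:p\in\mathcal H_0(A):=\bigcup_{x\in A}C_x\qquad\text{vs.}\qquad H_1:p\notin\mathcal H_0(A).$$
Thus $H_1$ says that the majority relation lies outside $A$ however ties are broken.

When $A$ consists of the intransitive patterns, $\mathcal H_0(A)$ is the closure of the null space of Toyoda (2026). By continuity, taking the closure changes neither the likelihood ratio nor the size of any test.

**Definition 1.** A point $v\in\{0,1/2,1\}^E$ is *isolating* if $v\in C_x$ for exactly one $x\in A$. Its *ties* are the coordinates equal to $1/2$. The *isolation number* $r(A)$ is the largest number of ties of an isolating point.

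A *face* of $\{-1,1\}^E$ is obtained by fixing some coordinates, and its dimension is the number of free coordinates. Equivalently, then, $r(A)$ is the largest dimension of a face that contains exactly one element of $A$. We have $1\le r(A)\le N$. In the terminology of Goldman and Kearns (1995), $N-r(A)$ is the smallest size of a teaching set for a member of $A$.

### 2.2 Likelihood-ratio test

Let $D_n(y)=2n\,\mathrm{KL}(y\,\|\,1/2)$, where KL is the Bernoulli divergence, and let $s_+=\max(s,0)$. Under Condition 1, maximizing the likelihood over each orthant gives the likelihood-ratio statistic
$$T_n=\min_{x\in A}\sum_{e\in E}D_n(\hat p_e)\,\mathbf 1\{x_e(\hat p_e-1/2)<0\}.$$
We also use the scaled $\ell_\infty$-distance from $\hat p$ to $\mathcal H_0(A)$:
$$U_n=2\sqrt n\,\min_{x\in A}\max_{e\in E}\big(x_e(1/2-\hat p_e)\big)_+.$$
Call a pair *significant* if $2\sqrt n|\hat p_e-1/2|>z$. Then $U_n>z$ means that no pattern in $A$ agrees with the observed directions of all significant pairs.

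**Definition 2.** A test $\varphi:\Theta\to[0,1]$ is *monotone* if $\varphi(y)\le\varphi(y')$ whenever each $y_e$ lies weakly between $1/2$ and $y'_e$.

This extends the two-parameter notion used by Miller et al. (2024). The tests $\mathbf 1\{T_n>c\}$ and $\mathbf 1\{U_n>z\}$ are monotone functions of $\hat p$.

## 3 Theory

### 3.1 Type I error control under independence

The null space can be very irregular where several orthants meet. Our first result says that these places can be ignored.

**Theorem 1.** *Under Condition 1, for any $A$, any $n$ and any monotone test $\varphi$,*
$$\sup_{p\in\mathcal H_0(A)}\mathbb E_p\,\varphi(\hat p)=\max_{v\ \mathrm{isolating}}\mathbb E_v\,\varphi(\hat p).$$

Appendix A.1 contains the proof. To apply the theorem to $T_n$, define
$$G_{n,r}=\sum_{l=1}^rD_n(B_l/n)\mathbf 1\{B_l<n/2\},\qquad\bar\chi_r^2=\sum_{l=1}^rZ_l^2\,\mathbf 1\{Z_l<0\},$$
where the $B_l$ are i.i.d. $\mathrm{Bin}(n,1/2)$ and the $Z_l$ are i.i.d. $N(0,1)$. For $\alpha\in(0,1/2)$, let $c_{r,\alpha}$ solve $\mathbb P(\bar\chi_r^2>c_{r,\alpha})=\alpha$.

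**Theorem 2.** *Suppose that Condition 1 holds.*

*(i) For any $A$, $n$ and $c>0$,*
$$\sup_{p\in\mathcal H_0(A)}\mathbb P_p(T_n>c)\le\mathbb P(G_{n,r(A)}>c),$$
*with equality if $c<2n\log2$.*

*(ii) Let $A_n$ be hypotheses on arbitrary index sets $E_n$, with $r(A_n)=r$ for all $n$. For any $c>0$,*
$$\lim_{n\to\infty}\sup_{p\in\mathcal H_0(A_n)}\mathbb P_p(T_n>c)=\mathbb P(\bar\chi_r^2>c)=2^{-r}\sum_{k=1}^r\binom rk\mathbb P(\chi_k^2>c).$$

*(iii) If $r_n=r(A_n)=o(n^2)$, the size of $\mathbf 1\{T_n>c_{r_n,\alpha}\}$ has limit superior at most $\alpha$. If $r_n\le n$, the size converges to $\alpha$.*

See Appendix A.2 for the proof. In particular, the limiting least favorable law always has binomial weights, however complicated $A$ is.

**Remark 1. Known cases.** One orthant has $r=N$, the complement of one orthant has $r=1$, and two opposite orthants have $r=N-1$. These values give the classical calibrations cited in Section 1. The three-item problem of Toyoda (2026) is the last case with $N=3$. Its two degrees of freedom are two edges of a 3-cycle. The third edge cannot also be freed, because the reversed cycle is a second null pattern.

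**Remark 2. Other statistics.** The same proof shows that, for $0<z<\sqrt n$, the size of $\mathbf 1\{U_n>z\}$ under Condition 1 is exactly $1-(1-q_n)^{r(A)}$, where $q_n=\mathbb P(2B_1-n>z\sqrt n)$. This is the Šidák correction for $r(A)$ one-sided tests.

**Remark 3. Computation.** By the proof of Lemma 2, $T_n$ is the minimum of $\sum_{e\in S}D_n(\hat p_e)$ over sets $S$ of at most $r(A)$ pairs whose reversal puts the observed sign pattern in $A$. Observed ties may be broken arbitrarily.

### 3.2 Type I error control under dependence

The calibration in Theorem 2 can fail under Condition 2. Take an isolating point with two ties, and let the two tied comparisons always agree or disagree with the null pattern together. Then $\mathbb P_p(T_n>4.23)$ tends to $\Phi(-\sqrt{4.23/2})\approx0.073$ instead of $0.05$, where $\Phi$ is the standard normal distribution function.

The usual remedy is a union bound over all $N$ pairs, or over enough pairs to certify $H_0$. The next theorem shows that $r(A)$ suffices, even when every such certificate is much larger.

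**Theorem 3.** *Suppose that Condition 2 holds. Let $p\in\mathcal H_0(A)$, $r=r(A)$ and $z>0$.*

*(i) For every $n$,*
$$\mathbb P_p\big(U_n\ge z+2/\sqrt n\big)\le2r\,e^{-z^2/2}.$$

*(ii) There is a constant $C_z$, depending only on $z$, such that for every $n$,*
$$\mathbb P_p(U_n>z)\le r\big\{2\Phi(-z)+C_zn^{-1/10}\big\}.$$

*(iii) For every $r\ge1$, there are a hypothesis with isolation number $r$ and a null distribution of binary responses for which $\mathbb P_p(U_n>z)\to1-\{1-2\Phi(-z)\}^r$ for all $z>0$.*

The proof, in Appendix A.3, reveals the respondents one at a time. At each step it charges only the at most $r$ coordinates that separate the current position from a closest null orthant. These coordinates may change from step to step.

**Remark 4. Arbitrary number of items.** For fixed $r$, the critical value $z=\Phi^{-1}(1-\alpha/(2r))$ is asymptotically valid uniformly over the number of pairs and the dependence among them. No covariance matrix has to be estimated. Letting $z\to\infty$ in (iii) shows that no smaller multiple of $\Phi(-z)$ works for all hypotheses and all $z$. By Remark 2, the limiting bound is within a factor of about two of the worst case for each individual $A$ when $r\Phi(-z)$ is small.

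**Remark 5. Naming the winner.** Consider a family of statements, each asserting strict directions for some pairs, such that any two conflict on some pair. An example is the family "item $i$ beats every other item", $i=1,\dots,m$. Announce a statement if all its pairs are significant in the asserted directions. Under Condition 2, the probability of a false announcement is at most $2\Phi(-z)+C_zn^{-1/10}$.

To see this, assume that some statement is false, and duplicate every coordinate. Each false statement defines a face, on which both copies have the asserted signs. Let $A$ be the complement of the union of these faces. Giving opposite signs to the two copies of each tie shows that $p\in\mathcal H_0(A)$, and a false announcement implies $U_n>z$. The faces are at Hamming distance at least two from each other. Hence a square with three vertices outside $A$ lies in one of them, so $r(A)=1$ and Theorem 3 applies. For differences of Gaussian means, results of this kind are due to Gutmann and Maymin (1987) and Sood (2025).

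In the Gaussian model, the approximation errors in Theorems 2 and 3 disappear. For $y\in\mathbb R^E$, let
$$d(y)=\min_{x\in A}\max_e(-x_ey_e)_+,\qquad T(y)=\min_{x\in A}\sum_e(-x_ey_e)_+^2.$$

**Proposition 1.** *Let $Y\sim N(\theta,\Sigma)$, where $\Sigma$ is a correlation matrix, and let $c,z>0$.*

*(i) If $\Sigma=I$, then $\sup_{\theta:d(\theta)=0}\mathbb P_\theta(T(Y)>c)=\mathbb P(\bar\chi^2_{r(A)}>c)$.*

*(ii) For any $\Sigma$, $\sup_{\theta:d(\theta)=0}\mathbb P_\theta(d(Y)>z)\le2r(A)\Phi(-z)$.*

This is proved in Appendix A.4.

### 3.3 Type II error control

For $\Delta\in(0,1/2]$, let $\mathcal H_1(\Delta)$ be the set of $p\in\Theta$ at $\ell_\infty$-distance at least $\Delta$ from $\mathcal H_0(A)$. The following bounds use standard arguments, given in Appendix A.5. Part (i) follows the proof of Theorem 3 of Toyoda (2026).

**Proposition 2.** *(i) Under Condition 2, for $p\in\mathcal H_1(\Delta)$ and $z>0$,*
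$$\mathbb P_p(T_n\le z^2)\le\mathbb P_p(U_n\le z)\le2N\exp\{-(2\sqrt n\Delta-z)_+^2/2\}.$$

*(ii) Under Condition 1, every level-$\alpha$ test $\varphi$, monotone or not, satisfies*
$$\inf_{p\in\mathcal H_1(\Delta)}\mathbb E_p\,\varphi\le\alpha+\frac{e^{2n\Delta^2}}{2\sqrt{r(A)}}.$$

By (ii), no test avoids the cost of a large isolation number: $n\Delta^2$ must be at least of order $\log r(A)$.

## 4 Applications

Now let $E$ contain all pairs of $m\ge3$ items, so that sign patterns are tournaments. A nonempty set of items is *dominant* if each of its members beats each nonmember. Dominant sets are nested, and the smallest is the *top cycle*. A Condorcet winner is a dominant set of size one. A tournament is transitive exactly when it has dominant sets of all sizes.

**Theorem 4.** *Let $m\ge3$.*

*(i) Let $K\subseteq\{1,\dots,m-1\}$ be nonempty. If $A$ consists of the tournaments that lack a dominant set of size $k$ for some $k\in K$, then $r(A)=2$.*

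*(ii) Let $1\le k\le m-1$. If $A$ consists of the tournaments whose top cycle has more than $k$ items, then $r(A)=\max(k,2)$.*

*(iii) If $A$ consists of the transitive tournaments, then $r(A)=\binom{m-1}2$. If $A$ consists of the tournaments with a Condorcet winner and $m\ge4$, then $r(A)=m-1$.*

The proof is in Appendix A.6. Part (i) covers a Condorcet winner ($K=\{1\}$), a top-$k$ set ($K=\{k\}$), tiers of any prescribed sizes, and WST ($K=\{1,\dots,m-1\}$). The critical values of Toyoda (2026) are therefore asymptotically exact for all $2^{m-1}-1$ of these properties under Condition 1. Table 1 lists some critical values.

| Property to be verified | $r$ | For $T_n$, Condition 1 | For $U_n$, Condition 2 |
|---|---|---|---|
| Condorcet winner, top-$k$ set, or WST | 2 | 4.23 | 2.24 |
| Top cycle of at most 3 items | 3 | 5.43 | 2.39 |
| Top cycle of at most 4 items | 4 | 6.50 | 2.50 |
| Top cycle of at most 5 items | 5 | 7.48 | 2.58 |

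*Table 1: Asymptotic critical values at $\alpha=0.05$, rounded, for any $m>r$.*

For example, suppose that in a poll of $n$ voters one candidate beats every rival, or two candidates each beat all the remaining ones, with vote shares above $1/2+1.121/\sqrt n$. This verifies the existence of a Condorcet winner, however ties are broken, at asymptotic level $0.05$ for any number of candidates.

Part (iii) concerns the traditional direction, in which the property is the null hypothesis. There the degrees of freedom grow with $m$. For the problem of Iverson and Falmagne (1985), Theorem 2 gives a finite-sample calibration and justifies the chi-bar-square critical value whenever $m=o(n)$. We claim no priority for the fixed-$m$ limit in that problem.

## 5 Conclusion

For any hypothesis about the majority relation, the isolation number gives the degrees of freedom of the likelihood-ratio test under independence. It also bounds the multiplicity under arbitrary dependence within i.i.d. respondents. A property can thus have a critical value free of $m$ even when its failure has no small witness.

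Two questions remain open. First, Theorem 3 is sharp over all hypotheses with a given $r$, but we have not determined the exact worst case under dependence for a particular hypothesis, such as the absence of a Condorcet winner. Second, strong stochastic transitivity compares the probabilities with one another, so it is not a union of orthants and is outside our results.

# Supplementary Material

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Fix a coordinate $e$ and the parameters of all other coordinates. Let $g(y)=\mathbb E\,\varphi(y,\hat p_{-e})$. By monotonicity, $g$ is nonincreasing on $[0,1/2]$ and nondecreasing on $[1/2,1]$. By independence, the rejection probability is $\mathbb E_{p_e}g(\hat p_e)$.

Let $p\in C_x$ with $x\in A$. By Lemma 1, we can move $p_e$ either to $1/2$ or to the endpoint on its own side of $1/2$ without lowering the rejection probability. The point stays in $C_x$. Doing this for each coordinate in turn shows that the supremum is attained on the finite set $\mathcal H_0(A)\cap\{0,1/2,1\}^E$.

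Among the maximizers in this set, choose $v$ with the fewest ties. Suppose that $v\in C_x\cap C_{x'}$ for distinct $x,x'\in A$. After interchanging them if necessary, there is an $e$ with $x_e=1$ and $x'_e=-1$, and then $v_e=1/2$. Replacing $v_e$ by $1$ gives a point of $C_x$, and replacing it by $0$ gives a point of $C_{x'}$. Since $g\le\max\{g(0),g(1)\}$, one of these null points is also a maximizer. It has fewer ties, a contradiction. Hence $v$ is isolating. ∎

### A.2 Proof of Theorem 2

(i) Let $v$ be isolating, with set of ties $S$ and unique pattern $x\in A$. Under $\mathbb P_v$, we have $\hat p_e=v_e\in\{0,1\}$ for $e\notin S$. The sum corresponding to $x$ in the definition of $T_n$ is therefore a variable $G$ distributed as $G_{n,|S|}$. Every other pattern in $A$ disagrees with $v$ at some $e\notin S$, which contributes $2n\log2$ to its sum. Thus
$$\min(G,2n\log2)\le T_n\le G\quad\text{a.s.}$$
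It follows that $\mathbb P_v(T_n>c)\le\mathbb P(G_{n,|S|}>c)$, with equality if $c<2n\log2$. The right side is nondecreasing in $|S|$, so Theorem 1 gives (i).

(ii) Put $R=(2B_1-n)/\sqrt n$. Then $D_n(B_1/n)=nf(R/\sqrt n)$, where
$$f(s)=(1+s)\log(1+s)+(1-s)\log(1-s)=\sum_{k\ge1}\frac{s^{2k}}{k(2k-1)}.$$
The coefficients with $k\ge2$ sum to $2\log2-1<1$. Hence
$$R^2\le D_n(B_1/n)\le R^2+R^4/n.\tag{A.1}$$
The central limit theorem gives $G_{n,r}\xrightarrow{d}\bar\chi_r^2$. Since $c<2n\log2$ for large $n$, (ii) follows from (i).

(iii) We show that $\mathbb P(G_{n,r_n}>c_{r_n,\alpha})\to\alpha$. By passing to subsequences, we may assume that $r_n$ is constant or tends to infinity. The constant case was just treated.

Let $r_n\to\infty$. The variable $R$ is symmetric with $\mathbb ER^2=1$, and each of its moments is bounded in $n$. By (A.1), a summand of $G_{n,r_n}$ has mean $1/2+O(1/n)$, variance tending to $5/4$, and bounded third moment. Since $r_n/n=o(\sqrt{r_n})$, Lyapunov's theorem gives
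$$\frac{G_{n,r_n}-r_n/2}{\sqrt{5r_n/4}}\xrightarrow{d}N(0,1).$$
The same limit holds for $\bar\chi^2_{r_n}$. Hence $c_{r_n,\alpha}=r_n/2+\{\Phi^{-1}(1-\alpha)+o(1)\}\sqrt{5r_n/4}$, and the claim follows.

Now apply (i). If $r_n\le n$, then $c_{r_n,\alpha}<2n\log2$ for large $n$, so equality holds there. ∎

### A.3 Proof of Theorem 3

(i) Apply Lemma 3 with $\theta_e=n(p_e-1/2)$, $\xi_t=X_t-p$, $a=1$ and
$$u_t(s)=e^{(n-t)\lambda^2/8}\cosh(\lambda s),\qquad\lambda=2z/\sqrt n.$$
Condition (B.1) follows from $\mathbb Ee^{\pm\lambda\xi_{t,e}}\le e^{\lambda^2/8}$, which holds for any centered variable taking values in an interval of length one (Hoeffding, 1963).

We have $d(\theta+\sum_t\xi_t)=\sqrt n\,U_n/2$. On the event in (i), this is at least $1+z\sqrt n/2$. By Markov's inequality, the event has probability at most $re^{z^2/2}/\cosh(z^2)\le2re^{-z^2/2}$.

(ii) Lemma 4 requires equal variances. We obtain them by rescaling, and by adding one common noise term to the coordinates of very small variance.

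Let $\kappa=n^{1/10}$. We may assume $\kappa\ge4$, since otherwise the bound is trivial for $C_z\ge4$. With $\sigma_e^2=\mathrm{Var}(X_{1,e})\le1/4$, set
$$\kappa_e=\min(1/\sigma_e,\kappa)\ge2,\qquad\tau_e=(1-\kappa_e^2\sigma_e^2)^{1/2}.$$
Let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d. uniform signs independent of the data, and define
$$\theta_e=\kappa_e\sqrt n\,(p_e-1/2),\qquad\xi_{t,e}=\frac{\kappa_e(X_{t,e}-p_e)+\tau_e\varepsilon_t}{\sqrt n}.$$
Then $d(\theta)=0$. Each $\xi_{t,e}$ has mean zero and variance $1/n$, and $|\xi_{t,e}|\le a:=2n^{-2/5}$. The vector $Y=\theta+\sum_t\xi_t$ satisfies
$$Y_e=\kappa_e\sqrt n\,(\hat p_e-1/2)+\tau_eR,\qquad R=n^{-1/2}\sum_t\varepsilon_t.$$

Suppose that $U_n>z$ and $|R|\le\kappa z/4$. For each $x\in A$, there is an $e$ with $-x_e\sqrt n(\hat p_e-1/2)>z/2$.

- If $\tau_e=0$, then $-x_eY_e>z$ because $\kappa_e\ge2$.
- If $\tau_e>0$, then $\kappa_e=\kappa$, and $-x_eY_e>\kappa z/2-\kappa z/4\ge z$.

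Hence $d(Y)>z$. Lemma 4 and Chebyshev's inequality now give
$$\mathbb P_p(U_n>z)\le r\{2\Phi(-z)+Ca^{1/4}\}+\frac{16}{\kappa^2z^2}.$$
Since $a^{1/4}\le2n^{-1/10}$ and $r\ge1$, this proves (ii).

(iii) Index $2r$ coordinates by $\{1,\dots,r\}\times\{1,2\}$, and let $A=\{x:x_{l,1}=x_{l,2}\text{ for all }l\}$. A face is a product of faces of $r$ squares. It contains exactly one element of $A$ if and only if each factor contains exactly one of $(1,1)$ and $(-1,-1)$. An edge of the square does so, and the whole square does not. Thus $r(A)=r$.

Let the $X_{t,(l,1)}$ be i.i.d. $\mathrm{Ber}(1/2)$, and let $X_{t,(l,2)}=1-X_{t,(l,1)}$. Then $p\in\mathcal H_0(A)$ and $U_n=\max_l2\sqrt n\,|\hat p_{l,1}-1/2|$. The central limit theorem gives the stated limit. ∎

### A.4 Proof of Proposition 1

(i) Allow $\theta_e=\pm\infty$, in which case $Y_e=\theta_e$, and let $T$ take values in $[0,\infty]$. The proof of Lemma 1 uses only that the likelihood ratio is increasing, which holds for $e^{\theta_ey-\theta_e^2/2}$ with $\theta_e>0$. The proof of Theorem 1 therefore applies with $\{-\infty,0,\infty\}$ in place of $\{0,1/2,1\}$.

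At an isolating point with $k$ zeros, $T(Y)$ is distributed as $\bar\chi_k^2$. This gives the upper bound. For the lower bound, take $k=r(A)$, replace $\pm\infty$ by $\pm M$, and let $M\to\infty$.

(ii) Apply Lemma 4 to $\xi_t=\Sigma^{1/2}\varepsilon_t/\sqrt n$, where the $\varepsilon_t$ are independent and uniform on $\{-1,1\}^E$. The rows of $\Sigma^{1/2}$ have unit length, so the variances are $1/n$ and we may take $a=\sqrt{N/n}$. Let $n\to\infty$ with $N$ fixed. Since $\{d>z\}$ is open, the multivariate central limit theorem and the portmanteau theorem give (ii). ∎

### A.5 Proof of Proposition 2

(i) The inequality $D_n(y)\ge4n(y-1/2)^2$ gives $T_n\ge U_n^2$. The triangle inequality gives $U_n\ge2\sqrt n(\Delta-\|\hat p-p\|_\infty)$. Now use Hoeffding's bound $\mathbb P_p(\|\hat p-p\|_\infty\ge s)\le2Ne^{-2ns^2}$ for $s\ge0$.

(ii) Let $v\in C_x$, $x\in A$, be isolating with $r=r(A)$ ties. For each tie $e$, obtain $p^{(e)}$ from $v$ by replacing $v_e$ with $1/2-x_e\Delta$. This point is at distance $\Delta$ from $C_x$ and at distance $1/2$ from every other null orthant. Hence it belongs to $\mathcal H_1(\Delta)$.

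Under $\mathbb P_v$, the $r$ likelihood ratios $d\mathbb P_{p^{(e)}}/d\mathbb P_v$ are independent, with mean one and second moment $(1+4\Delta^2)^n\le e^{4n\Delta^2}$. Let $\bar L$ be their average. The average power at the points $p^{(e)}$ is at most
$$\alpha+\tfrac12\mathbb E_v|\bar L-1|\le\alpha+\tfrac12\big(e^{4n\Delta^2}/r\big)^{1/2}.\qquad∎$$

### A.6 Proof of Theorem 4

Direct each edge from the winner to the loser. For a tournament $x$, let $\iota(B)$ be the number of edges entering the set $B$ of items, and let $\ell(b)$ be the number of losses of item $b$. A nonempty set is dominant exactly when $\iota(B)=0$. Counting edges gives
$$\iota(B)=\sum_{b\in B}\ell(b)-\binom{|B|}2,\tag{A.2}$$
$$\iota(B)+\iota(B')=\iota(B\cap B')+\iota(B\cup B')+|B\setminus B'|\,|B'\setminus B|.\tag{A.3}$$
Call $B$ *tight* if $\iota(B)=1$. By (A.3), distinct tight sets of equal size satisfy
$$|B\setminus B'|=1,\qquad\iota(B\cap B')+\iota(B\cup B')=1.\tag{A.4}$$

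For the upper bounds, consider a face whose only element of $A$ is $x$, and let $S$ be its set of free edges.

**(i)** Choose $k\in K$ such that $x$ has no dominant $k$-set. Suppose that $S$ contains three edges $e_1,e_2,e_3$. Reversing $e_i$ alone creates a dominant $k$-set $B_i$. Thus $B_i$ is tight in $x$ with entering edge $e_i$, and the three sets are distinct.

By (A.4), any two of these sets differ by one exchange. Write $B_1=I\cup\{a_1\}$ and $B_2=I\cup\{a_2\}$. For a third item $a_3$, either $B_3=I\cup\{a_3\}$ or $B_3=(I\setminus\{a_3\})\cup\{a_1,a_2\}$. The intersections of the $B_i$ with $\{a_1,a_2,a_3\}$ are accordingly its three singletons or its three two-element subsets.

In either case, each edge among $a_1,a_2,a_3$ enters some $B_i$. These edges are therefore $e_1,e_2,e_3$. Within the triple, each item has exactly one loss in the first case and exactly one win in the second, so the edges form a directed cycle. Reversing all three preserves every $\ell(b)$. By (A.2), the resulting tournament has no dominant $k$-set either. It is a second element of $A$ in the face, a contradiction. Hence $r(A)\le2$.

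For the lower bound, take $k\in K$ and $j=\min(k,m-2)$. In the transitive tournament with order $1,\dots,m$, reverse the edge $j\to j+2$. The result has no dominant set of size $j$ or $j+1$, so it lies in $A$. Reversing one or both of the other two edges of the 3-cycle makes it transitive. Hence $r(A)\ge2$.

**(ii)** The case $k=1$ is part of (i), so let $k\ge2$. Let $C$ be the top cycle of $x$, which is strongly connected. As above, each edge in $S$ is the entering edge of a tight set with at most $k$ items. Such a set $B$ is a proper subset of $C$. Otherwise, some member of $B\setminus C$ would lose to at least two members of $C\setminus B$.

Suppose first that $|C|=k+1$. Every strongly connected tournament on at least three items has a directed Hamiltonian cycle (Camion, 1959). Such a cycle of $C$ enters every nonempty proper subset of $C$, so it contains $S$. Reversing the entire cycle leaves $C$ as the top cycle, so $S$ omits at least one of its edges. Thus $|S|\le k$.

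Suppose next that $|C|\ge k+2$, so that no set with at most $k+1$ items is dominant. Let $B\ne B'$ be tight sets of the same size, at most $k$. Then (A.4) forces $\iota(B\cup B')=1$ and $B\cap B'=\emptyset$, so both are singletons. Consequently there is at most one tight set of each size $2,\dots,k$.

There are at most two tight singletons, because three would form a dominant set by (A.2). If there are two, their union is tight and shares its entering edge with one of them. In all cases there are at most $k$ distinct entering edges, so $|S|\le k$.

For the lower bound, start from the order $1,\dots,m$ and reverse the edges $i\to i+1$ for $i=1,\dots,k$. The top cycle becomes $\{1,\dots,k+1\}$. If any subset of these edges containing $i\to i+1$ is restored, then $\{1,\dots,i\}$ is dominant. Hence $r(A)\ge k$.

**(iii)** Reversing an adjacent pair of a transitive tournament preserves transitivity, so $S$ avoids the $m-1$ adjacent pairs. Conversely, the directions of these pairs determine the tournament among transitive ones. Thus $r(A)=\binom m2-(m-1)=\binom{m-1}2$.

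If $x$ has a Condorcet winner, every edge in $S$ involves it, so $|S|\le m-1$. For $m\ge4$, choose $x$ so that the other items have no Condorcet winner among themselves. Reversing any nonempty set of the winner's edges then leaves no Condorcet winner. Thus $r(A)=m-1$. ∎

## B Lemmas and their Proofs

The first lemma is an instance of variation diminishing (Karlin, 1968). Shaffer (1980) and Finner (1999) used this principle to control directional errors.

**Lemma 1.** *Let $g:[0,1]\to[0,1]$ be nonincreasing on $[0,1/2]$ and nondecreasing on $[1/2,1]$. Write $\mathbb E_qg$ for the mean of $g(B/n)$ with $B\sim\mathrm{Bin}(n,q)$. Then $\mathbb E_qg\le\max\{\mathbb E_{1/2}g,g(1)\}$ for $q\ge1/2$, and $\mathbb E_qg\le\max\{\mathbb E_{1/2}g,g(0)\}$ for $q\le1/2$.*

*Proof.* By symmetry, it suffices to treat $1/2<q<1$. Let $\gamma=\max\{\mathbb E_{1/2}g,g(1)\}$. If $g\le\gamma$ everywhere, there is nothing to prove. Otherwise, $\{g>\gamma\}$ is an initial segment of $[0,1/2]$, with right endpoint $y_0$, say.

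The likelihood ratio $L(y)=(2q)^{ny}(2-2q)^{n(1-y)}$ is increasing, so $(g-\gamma)(L-L(y_0))\le0$ everywhere. Therefore
$$\mathbb E_q(g-\gamma)=\mathbb E_{1/2}[(g-\gamma)L]\le L(y_0)\,\mathbb E_{1/2}(g-\gamma)\le0.\qquad∎$$

**Lemma 2.** *Let $h:\mathbb R\to[0,\infty)$ vanish on $(-\infty,0]$, and let $y\in\mathbb R^E$. There are a minimizer $x\in A$ of $\sum_eh(-x_ey_e)$ and a set $S$ with $|S|\le r(A)$ such that $x_ey_e\ge0$ for all $e\notin S$.*

*Proof.* Fix a sign pattern $s$ with $s_ey_e\ge0$ for all $e$, and let $S(x)=\{e:x_e\ne s_e\}$. The sum to be minimized equals $\sum_{e\in S(x)}h(|y_e|)$. Choose a minimizer $x$ for which $S=S(x)$ is smallest.

Suppose that another $x'\in A$ agrees with $x$ outside $S$. Then $S(x')\subsetneq S$, so $x'$ is also a minimizer, contrary to the choice of $x$. Thus the face through $x$ with free set $S$ contains exactly one element of $A$, and $|S|\le r(A)$. ∎

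**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb R^E$ with $|\xi_{t,e}|\le a$. Let $u_0,\dots,u_n:\mathbb R\to[0,\infty)$ be even and nondecreasing on $[0,\infty)$, and suppose that*
$$\mathbb E\,u_t(s+\xi_{t,e})\le u_{t-1}(s)\quad\text{for all }s\in\mathbb R,\ e\in E,\ 1\le t\le n.\tag{B.1}$$
*If $d(\theta)=0$ and $Y=\theta+\sum_t\xi_t$, then*
$$\mathbb E\,u_n\big((d(Y)-a)_+\big)\le r(A)\,u_0(0).$$

*Proof.* Write $r=r(A)$, and define
$$h_t(s)=u_t\big((s-a)_+\big)-u_t(0),\qquad\Psi_t(y)=r\,u_t(0)+\min_{x\in A}\sum_eh_t(-x_ey_e).$$
We claim that
$$\mathbb E\,\Psi_t(y+\xi_t)\le\Psi_{t-1}(y)\quad\text{for every }y\in\mathbb R^E.\tag{B.2}$$

Fix $y$, and take $x$ and $S$ from Lemma 2 applied to $h_{t-1}$. With $b_e=(-x_ey_e-a)_+$, we have
$$\Psi_{t-1}(y)=(r-|S|)\,u_{t-1}(0)+\sum_{e\in S}u_{t-1}(b_e).$$
We bound $\Psi_t(y+\xi_t)$ by using this same $x$ in the minimum.

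- For $e\notin S$, we have $-x_e(y_e+\xi_{t,e})\le a$, so the corresponding term is zero.
- For $e\in S$, we have $\big(-x_e(y_e+\xi_{t,e})-a\big)_+\le|b_e-x_e\xi_{t,e}|=|\xi_{t,e}-x_eb_e|$.

Since $u_t$ is even and nondecreasing on $[0,\infty)$,
$$\Psi_t(y+\xi_t)\le(r-|S|)\,u_t(0)+\sum_{e\in S}u_t(\xi_{t,e}-x_eb_e).$$
By (B.1), the term indexed by $e$ has mean at most $u_{t-1}(b_e)$. Also $u_t(0)\le\mathbb Eu_t(\xi_{t,e})\le u_{t-1}(0)$ and $r-|S|\ge0$. This proves (B.2). Only the marginal laws of the coordinates of $\xi_t$ were used.

By independence over $t$, iterating (B.2) gives $\mathbb E\Psi_n(Y)\le\Psi_0(\theta)=ru_0(0)$. Finally, for every $x\in A$ we have $\sum_eh_n(-x_eY_e)\ge h_n(d(Y))$. Since $r\ge1$, it follows that $\Psi_n(Y)\ge u_n((d(Y)-a)_+)$. ∎

The last lemma combines Lemma 3 with Lindeberg's replacement argument.

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb R^E$ with $|\xi_{t,e}|\le a$, $\mathbb E\xi_{t,e}=0$ and $\mathbb E\xi_{t,e}^2=1/n$. There is an absolute constant $C$ such that, if $d(\theta)=0$ and $z>0$, then*
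$$\mathbb P\Big(d\big(\theta+\textstyle\sum_t\xi_t\big)>z\Big)\le r(A)\{2\Phi(-z)+Ca^{1/4}\}.$$

*Proof.* Put $\eta=a^{1/4}$ and let $Z\sim N(0,1)$. The density of $|Z|$ is bounded by one. If $a>1$ or $z\le2\eta$, the claim is therefore trivial for $C\ge2$. Assume that $a\le1$ and $z>2\eta$.

Choose an even smooth function $\psi:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, equals $0$ on $[0,z-2\eta]$, and equals $1$ on $[z-\eta,\infty)$. We can arrange that $|\psi'''|\le C_0\eta^{-3}$ for an absolute constant $C_0$. Let
$$g_t(s)=\mathbb E\,\psi\big(s+\sqrt{1-t/n}\,Z\big).$$
The function $\psi$ is a mixture of the indicators $\mathbf 1\{|s|>b\}$, and $\mathbb P(|s+\sigma Z|>b)$ is nondecreasing in $|s|$. Hence $g_t$ is even and nondecreasing on $[0,\infty)$. Moreover, $|g_t'''|\le C_0\eta^{-3}$ and $g_{t-1}(s)=\mathbb Eg_t(s+Z/\sqrt n)$.

The variables $\xi_{t,e}$ and $Z/\sqrt n$ have the same first two moments. We have $\mathbb E|\xi_{t,e}|^3\le a/n$. Since $a\ge n^{-1/2}$, we also have $\mathbb E|Z/\sqrt n|^3\le2a/n$. Taylor's theorem gives
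$$\mathbb E\,g_t(s+\xi_{t,e})\le g_{t-1}(s)+\frac{C_0}{6\eta^3}\cdot\frac{3a}n\le g_{t-1}(s)+\frac{C_0\eta}n.$$
Thus $u_t=g_t+C_0\eta(n-t)/n$ satisfies (B.1), and $u_n=\psi$.

Let $Y=\theta+\sum_t\xi_t$. Since $a\le\eta$, the inequality $d(Y)>z$ implies $\psi((d(Y)-a)_+)=1$. By Lemma 3,
$$\mathbb P(d(Y)>z)\le r(A)\{\mathbb E\psi(Z)+C_0\eta\}\le r(A)\{2\Phi(-z)+(2+C_0)\eta\}.\qquad∎$$
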